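# On the number of grid points needed to solve convex optimization problems with probust constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex programs in $n$ variables with a joint probabilistic constraint on an arbitrary family of random inequalities. The inequalities are jointly convex in the decision and the random vector, which has a log-concave density. The decision set is compact, the feasible set has positive volume, and the probability level is at least $1/2$. We propose a grid refinement algorithm that judges an inequality by its average effect on nearly optimal decisions. Suppose that each decision below a given cost level can be proved infeasible, with relative margin $\varepsilon$ in the risk, by $m$ inequalities chosen for that decision alone. Then the algorithm certifies this level, up to a tolerance $\eta$, with one grid of
$$O\big(m\ln(1/\varepsilon)+n\ln(\kappa/(\varepsilon\eta))\big)$$
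points, where $\kappa$ is a volume ratio. Standard arguments lead to a product of $m$ and $n$. The implied constant is absolute, and examples show that neither the first term nor a term of order $n$ can be avoided in general. If the probability function is continuous and a Slater point exists, the method attains every algebraic convergence rate of optimal values that any sequence of grids attains. The proof rests on an extension of Grünbaum's inequality to probabilistic constraints. All bounds concern grid size, not running time.

**Keywords** Probust constraints · Chance constraints · Semi-infinite optimization · Adaptive discretization · Log-concave measures · Grünbaum's inequality

**Mathematics Subject Classification** 90C15 · 90C34 · 90C25 · 52A40

## 1 Introduction

A joint probabilistic constraint requires a whole system of random inequalities to hold with prescribed probability (Prékopa 1995). If the system may be infinite, one arrives at the problem

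$$\min\{f(x)\mid \mathbb P(g(x,\xi,t)\le 0\ \ \forall t\in T)\ge p,\ x\in X\}. \tag{1}$$

Here $x\in\mathbb R^n$ is a decision, $\xi$ is an $s$-dimensional random vector and $T$ is an index set. For a water reservoir, $t$ may be a time at which the filling level is checked. It may also be a point of a spatial domain (Farshbaf-Shaker et al. 2018), or a parameter about which no statistical information is available (González Grandón et al. 2017). Such constraints are called *probust* (van Ackooij et al. 2020).

In computations, $T$ is replaced by a finite subset, called a *grid*. For $I\subseteq T$, put

$$Z(x,I):=\{z\mid g(x,z,t)\le0\ \ \forall t\in I\},\qquad \varphi(x,I):=\mathbb P(\xi\in Z(x,I)),$$
$$\operatorname{val}(I):=\min\{f(x)\mid \varphi(x,I)\ge p,\ x\in X\}.$$

Each grid yields a lower bound $\operatorname{val}(I)\le\operatorname{val}(T)$, and one wants a good bound from few points.

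Berthold et al. (2022) alternate between solving the discretized problem and adding the index that lowers the probability most at the current solution; see also Berthold (2022). They prove convergence, without a rate, and report large savings over uniform grids. They also point out the basic difficulty: a grid that is best for one decision need not serve the others. This raises the question studied here. *How many more indices are needed to optimize under a probust constraint than to check it at one decision, and how can they be found?*

We make the following assumptions throughout.

- **(A1)** $X\subseteq\mathbb R^n$ is compact and convex, $f:\mathbb R^n\to\mathbb R$ is convex and scaled so that $0\le f\le1$ on $X$, and $1/2\le p<1$.
- **(A2)** $g(\cdot,\cdot,t):\mathbb R^n\times\mathbb R^s\to\mathbb R$ is convex for every $t\in T$, and $\xi$ has a log-concave density.
- **(A3)** The feasible set $F$ of (1) has positive volume. We write $\kappa:=(\operatorname{vol}X/\operatorname{vol}F)^{1/n}$.

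Condition (A2) is Prékopa's classical convexity condition. It holds for the test problem and for the reservoir model of Berthold et al. (2022). Nothing is assumed about $T$ or about the dependence of $g$ on $t$.

Fix a cost level $v$. Suppose that every $x\in X$ with $f(x)\le v$ has its own grid $J$ of at most $m$ points with

$$1-\varphi(x,J)\ge(1+\varepsilon)(1-p). \tag{2}$$

The Helly argument of convex semi-infinite programming (see Borwein 1981) then shows that some grid of at most $(n+1)m$ points excludes all these decisions. For a construction, one can combine greedy covering (Nemhauser et al. 1978) with the center of gravity method (Levin 1965; Newman 1965). This excludes $O(n\ln(\kappa/\eta))$ decisions, with $O(m\ln(1/\varepsilon))$ indices each, before $\operatorname{val}(I)>v-\eta$ is reached.

Robust submodular optimization leads to a product as well. The method of Krause et al. (2008) enlarges the budget by the logarithm of the number of objectives, which is of order at least $n$ for a fine net of decisions. For general convex-submodular functions, finding an approximate saddle point without enlarging the budget is NP-hard (Adibi et al. 2022).

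We show that the product can be replaced by a sum. For $\varepsilon,\eta\in(0,1/2]$, an algorithm that knows neither $m$ nor $\varepsilon$ reaches $\operatorname{val}(I)>v-\eta$ with

$$|I|\le C\Big(m\ln\frac1\varepsilon+n\ln\frac{\kappa}{\varepsilon\eta}\Big). \tag{3}$$

Here and below, $C\ge1$ denotes an absolute constant whose value may change. In particular, it does not depend on $T$, $s$ or $p$. The first term is the usual bound for greedy covering at a single decision. The second has the form of the center of gravity bound for a deterministic convex program.

Section 2 collects the tools and presents the algorithm. Section 3 proves a refined version of (3), derives convergence rates and gives lower bounds. Section 4 determines the worst-case rate for index sets of arbitrary dimension.

## 2 Algorithmic approach

### 2.1 Log-concave distributions

We repeatedly use the following theorem of Prékopa (1973). If $\zeta$ has a log-concave density and $K$ is a convex set, then

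$$y\mapsto\mathbb P((y,\zeta)\in K)\quad\text{is log-concave.} \tag{4}$$

In particular, $\varphi(\cdot,I)$ is log-concave for all $I\subseteq T$. It is also upper semicontinuous, by Fatou's lemma, so the minima defining $\operatorname{val}(I)$ are attained.

The next two lemmas are known, and we include their short proofs. The first is a form of the inequality of Grünbaum (1960); compare Lovász and Vempala (2007). The second is familiar from simulated annealing (Kalai and Vempala 2006).

**Lemma 1** *Let $\nu$ be a probability measure with log-concave density on a compact convex set $D\subseteq\mathbb R^n$. If $r:D\to\mathbb R$ is bounded and concave, then $\nu(r\ge\int r\,d\nu)\ge1/e$.*

*Proof* By (4), the function $H(u):=\nu(r\ge u)$ is log-concave. As for any tail function, $\nu(H(r)\le w)\le w$ for $w\in[0,1]$. Jensen's inequality gives
$$\ln H\Big(\int r\,d\nu\Big)\ge\int\ln H(r)\,d\nu\ge\int_0^1\ln w\,dw=-1.\qquad\square$$

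**Lemma 2** *Let $w\ge0$ be log-concave and upper semicontinuous on a compact convex set $K\subseteq\mathbb R^n$, with positive integral and maximum $w^*$. Then the set $\{w\ge e^{-2n}w^*\}$ carries at least half of $\int_Kw$.*

*Proof* We may assume $0\in K$ and $w(0)=w^*$. The convex function $U:=\ln(w^*/w)\ge0$ satisfies $\lambda U(x/\lambda)\le U(x)$ for $\lambda\ge1$. Hence
$$\int_Ke^{-\lambda U}\ge\int_{K/\lambda}e^{-\lambda U}\ge\lambda^{-n}\int_Ke^{-U}.$$
Equality holds at $\lambda=1$. Comparing right derivatives there yields $\int_K Ue^{-U}\le n\int_K e^{-U}$, and Markov's inequality completes the proof. □

### 2.2 Refinement at a single decision

The conceptual algorithm of Berthold et al. (2022) takes a solution $x$ of the problem discretized on $I$ and adds a minimizer of $t\mapsto\varphi(x,I\cup\{t\})$. It contains the cutting plane method of Kelley (1960) as a special case and does not satisfy a bound like (3). The following example adapts the classical one for Kelley's method (Nesterov 2004, Sect. 3.3.2).

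**Example 1** Let $n\ge3$, $X=\{(y,u)\in\mathbb R^{n-1}\times[0,1]\mid \|y\|\le1\}$, $f(y,u)=u$, $p=1/2$ and $\xi\sim\mathcal N(0,1)$. Let $T$ consist of the origin and the unit sphere of $\mathbb R^{n-1}$, with
$$g(x,z,0)=z+\tfrac12-u,\qquad g(x,z,t)=z+2\langle t,y\rangle-1-u\quad(\|t\|=1).$$
Then $\operatorname{val}(\{0\})=\operatorname{val}(T)=1/2$. Also $\kappa\le2$, since all points of $X$ with $\|y\|\le3/4$ and $u\ge1/2$ are feasible.

A spherical cap $\{\langle t,y\rangle>1/2\}$ has relative measure at most $e^{-(n-1)/8}$ (Ball 1997, Lemma 2.2). So, if $I$ consists of fewer than $e^{(n-1)/8}$ unit vectors, there is a unit vector $y$ such that $(y,0)$ solves the discretized problem. At this solution the algorithm selects $t=y$. It therefore admits a run whose lower bound stays at zero for exponentially many iterations, although one index would suffice.

### 2.3 A conceptual algorithm based on averaging

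We keep the two-level structure but measure the effect of an index on many decisions at once. For a level $v\in[0,1]$ and an exponent $\beta$, define
$$X_v:=\{x\in X\mid f(x)\le v\},\qquad W_\beta(I):=\int_{X_v}\varphi(x,I)^\beta\,dx,$$
$$\Delta(t):=1-\frac{W_\beta(I\cup\{t\})}{W_\beta(I)}.$$
For large $\beta$, the integral concentrates on those decisions in $X_v$ which the current grid regards as safest. An index is accepted if it removes a fixed fraction of the integral. Otherwise the exponent is doubled.

> **Algorithm 1** Refinement at level $v$ with tolerance $\eta\in(0,1/2]$
>
> 1. Put $I:=\emptyset$ and $\beta:=\lceil n/(1-p)\rceil$.
> 2. (upper level) If $\operatorname{val}(I)>v-\eta$, STOP and return $I$.
> 3. (lower level) Do one of the following.
>    - (a) Find $t\in T$ with $\Delta(t)\ge1/20$, add it to $I$ and go to 2.
>    - (b) Establish that $\Delta(t)<1/10$ for all $t\in T$, double $\beta$ and repeat 3.

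Inequality (9) below shows that $W_\beta(I)>0$ in step 3. At least one alternative always applies, and either may be used if both do. Progress measured by volume and an increasing exponent are ideas from randomized convex optimization (Bertsimas and Vempala 2004; Kalai and Vempala 2006).

The level is found by bisection.

> **Algorithm 2** Solution of (1) with budget $N$ and tolerances $\varepsilon,\eta\in(0,1/2]$
>
> 1. Put $v^-:=0$, $v^+:=1$ and $I^*:=\emptyset$.
> 2. If $v^+-v^-\le\eta$, STOP and return $I^*$.
> 3. Run Algorithm 1 at $v:=(v^-+v^+)/2$. Abort it as soon as $|I|>N$ or $\beta(1-p)>2(N+2n)/\varepsilon$.
> 4. If the run was aborted, put $v^+:=v$. Otherwise put $v^-:=v$ and let $I^*$ be its output. Go to 2.

This takes $\lceil\log_2(1/\eta)\rceil$ finite runs and returns a grid of at most $N$ points.

### 2.4 The lower level problem and sampling

Step 3 needs $\Delta(t)$ only to a fixed accuracy. Let $\rho$ be the density of $\xi$. Consider the distribution of $(x,z_1,\dots,z_\beta)$ whose density is proportional to $\prod_i\rho(z_i)$ on the convex set
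$$\{x\in X_v,\ \ z_1,\dots,z_\beta\in Z(x,I)\}.$$
This distribution is log-concave, and $\Delta(t)$ is the probability that $g(x,z_i,t)>0$ for some $i$.

Suppose there are $k$ candidate indices. By Hoeffding's inequality, $\lceil800\ln(2k/\delta)\rceil$ independent draws estimate all their values $\Delta(t)$ within $1/40$, with probability at least $1-\delta$. Comparing the estimates with $3/40$ then carries out step 3 for these candidates. Sampling methods are analyzed by Lovász and Vempala (2007). Remark 1 below explains how a finite candidate list can be obtained.

## 3 Complexity proof for the conceptual algorithm

### 3.1 A Grünbaum inequality for probabilistic constraints

For a fixed $I\subseteq T$, let
$$G_t(x):=\varphi(x,I)-\varphi(x,I\cup\{t\})$$
be the probability removed by the index $t$ at the decision $x$. This function need not be convex or concave, and it may have a narrow peak. The next theorem nevertheless controls the joint effect of many indices at a barycenter by their individual truncated averages.

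**Theorem 1** *Assume (A2). Let $D\subseteq\mathbb R^n$ be compact and convex, with $\varphi(x,I)\ge q$ for all $x\in D$. Let $\nu$ be a probability measure on $D$ with log-concave density and barycenter $\bar x$. If $\alpha>0$ and a grid $J$ satisfy*
$$\int\min\{G_t,\alpha\}\,d\nu<\frac{\alpha}{e}\qquad\forall t\in J, \tag{5}$$
*then $\varphi(\bar x,I\cup J)\ge q-\alpha|J|$.*

The proof trims the sets $Z(x,I)$ in many small steps. Each step removes the same probability for every $x$, and this is what preserves convexity.

*Proof* Since $\bar x\in D$, we may assume $J\ne\emptyset$ and $\alpha<q$.

*Step 1: Linearization.* For $t\in J$, consider the affine functions $\ell\le g(\cdot,\cdot,t)$ for which the open set $\{z\mid\ell(\bar x,z)>0\}$ is nonempty. By convexity of $g(\cdot,\cdot,t)$, these sets cover the complement of $Z(\bar x,\{t\})$. Countably many of them already do so.

Each such $\ell$ depends on $z$. Otherwise it would be an affine function of $x$ that is positive at $\bar x$, and Lemma 1 would give $\nu(\ell>0)\ge1/e$. On that set $G_t=\varphi(\cdot,I)\ge q>\alpha$, contradicting (5). Consequently, $\ell(x,\xi)$ has no atoms for any $x$.

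For each $t\in J$, let $L_t$ be a family of at most $k$ of these functions, and let $L$ be the disjoint union of the $L_t$. By continuity of measures from above, it suffices to prove, for every $k$ and every such choice, that
$$\mathbb P\big(\xi\in Z(\bar x,I),\ \ell(\bar x,\xi)\le0\ \ \forall\ell\in L\big)\ge q-\alpha|J|. \tag{6}$$
Choose an integer $H$ so large that $\tau:=\alpha/H$ satisfies $\alpha+k\tau<q$.

*Step 2: Trimming.* Let $Y\subseteq D\times\mathbb R^s$ be convex, with sections $Y_x$ satisfying $\inf_{x\in D}\mathbb P(\xi\in Y_x)>\tau$. Given $\ell\in L$, put
$$S(x,u):=\mathbb P(\xi\in Y_x,\ \ell(x,\xi)\ge u),\qquad r(x):=\max\{u\mid S(x,u)\ge\tau\}.$$
The function $S(x,\cdot)$ is continuous and nonincreasing. Its limits at $-\infty$ and $+\infty$ are $\mathbb P(\xi\in Y_x)$ and $0$, and they are approached uniformly on the bounded set $D$. Thus the *threshold* $r$ is well defined and bounded, and $S(x,r(x))=\tau$.

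The hypograph of $r$ is the set $\{S\ge\tau\}$, which is convex by (4). Hence $r$ is concave. *Trimming $Y$ along $\ell$* means replacing $Y$ by
$$\{(x,z)\in Y\mid \ell(x,z)\le r(x)\}.$$
This set is again convex, and every section has lost probability exactly $\tau$.

*Step 3: Counting the trimmings.* Fix $t\in J$ and start from $Y=\{(x,z)\mid x\in D,\ z\in Z(x,I)\}$. Take the functions $\ell\in L_t$ in turn. Trim repeatedly along $\ell$ until a trimming has been made whose threshold has negative $\nu$-mean. Denote that threshold by $r_\ell$ and pass to the next function.

Call a trimming *regular* if its threshold has nonnegative mean. At most $k$ trimmings are not regular. Since $(H+k)\tau<q$, the first $H+k$ trimmings, as far as they occur, are well defined.

We claim that fewer than $H$ regular trimmings occur. Otherwise, let $r_1,\dots,r_H$ be the thresholds of the first $H$ of them. Lemma 1 gives $\nu(r_i\ge0)\ge1/e$ for each $i$. If $r_i(x)\ge0$, then all points removed from $Y_x$ by that trimming lie in $Z(x,I)$ and satisfy $g(x,z,t)\ge\ell(x,z)>0$. Different trimmings remove disjoint sets. As $H\tau=\alpha$, it follows that
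$$\min\{G_t(x),\alpha\}\ge\tau\,\big|\{i\le H\mid r_i(x)\ge0\}\big|.$$
The integral of the right-hand side is at least $\alpha/e$, contradicting (5).

The procedure therefore ends after fewer than $H+k$ trimmings. For all $x\in D$, we obtain
$$\mathbb P\big(\xi\in Z(x,I),\ \ell(x,\xi)>r_\ell(x)\text{ for some }\ell\in L_t\big)\le\alpha+k\tau. \tag{7}$$

*Step 4: Averaging.* Carry out Step 3 separately for each $t\in J$. By (4), the set of all $(x,y)\in D\times\mathbb R^L$ with
$$\mathbb P\big(\xi\in Z(x,I),\ \ell(x,\xi)\le y_\ell\ \ \forall \ell\in L\big)\ge q-|J|(\alpha+k\tau)$$
is convex. By (7) and the union bound, it contains $(x,(r_\ell(x))_{\ell\in L})$ for every $x\in D$. It therefore contains the $\nu$-mean of these points.

This mean has first component $\bar x$, and all its $y$-components are negative. So (6) holds with $\alpha+k\tau$ in place of $\alpha$. Letting $H\to\infty$ proves (6). □

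If $I=\emptyset$, $q=1$, $\alpha<1$ and $J$ consists of one deterministic linear inequality, Theorem 1 is Grünbaum's inequality. For Algorithm 1, it provides an error bound whenever the exponent is doubled.

**Proposition 1** *Let $W_\beta(I)>0$ and $\Delta(t)<1/10$ for all $t\in T$. Then there is $\bar x\in X_v$ such that every grid $J$ satisfies*
$$\max_{x\in X_v}\varphi(x,I)\le\varphi(\bar x,J)+\frac{|J|+2n}{\beta}.$$

*Proof* Denote the maximum by $q^*$, and put
$$q:=q^*e^{-2n/\beta},\qquad D:=\{x\in X_v\mid\varphi(x,I)\ge q\}.$$
By Lemma 2, $D$ carries at least half of $W_\beta(I)$. Let $\nu$ have density proportional to $\varphi(\cdot,I)^\beta$ on $D$, and let $\bar x$ be its barycenter. Since $\varphi\le1$, we have on $D$
$$1-\Big(\frac{\varphi(x,I\cup\{t\})}{\varphi(x,I)}\Big)^\beta\ge1-e^{-\beta G_t(x)}\ge(1-e^{-1})\min\{\beta G_t(x),1\}.$$
Hence
$$\frac1{10}>\Delta(t)\ge\frac{1-e^{-1}}2\int\min\{\beta G_t,1\}\,d\nu .$$
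Because $(1-e^{-1})/(2e)>1/10$, condition (5) holds with $\alpha=1/\beta$. Theorem 1 gives
$$\varphi(\bar x,J)\ge\varphi(\bar x,I\cup J)\ge q-|J|/\beta,$$
and $q\ge q^*-2n/\beta$. □

### 3.2 The size of the grid

For a level $v$ and $\delta\in\mathbb R$, let $M(\delta)$ be the least $m$ such that every $x\in X_v$ admits a grid $J$, which may depend on $x$, with
$$|J|\le m,\qquad\varphi(x,J)\le p+\delta(1-p).$$
Put $M(\delta)=\infty$ if there is no such $m$. The function $M$ is nonincreasing and vanishes for $\delta\ge1$. Hypothesis (2) says that $M(-\varepsilon)\le m$.

**Theorem 2** *Assume (A1)–(A3). Let $\varepsilon,\eta\in(0,1/2]$ and $m:=M(-\varepsilon)<\infty$. Then Algorithm 1 stops, and its output satisfies $\operatorname{val}(I)>v-\eta$ and*
$$|I|\le C\Big(m+\sum_{l\ge0}M(2^l\varepsilon)+n\ln\frac{\kappa}{\varepsilon\eta}\Big). \tag{8}$$
*In particular, (3) holds. Moreover, $\beta(1-p)\le2(m+2n)/\varepsilon$ throughout the run.*

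*Proof* We follow the quantity
$$P:=\ln\frac{W_\beta(I)}{p^\beta\operatorname{vol}X}$$
and write $b:=\beta(1-p)$. Initially $n\le b\le3n/2$ and $P\le\beta\ln(1/p)\le2b\le3n$. Each added index lowers $P$ by at least $1/20$.

Whenever step 3 is executed, some $x'\in X$ satisfies $f(x')\le v-\eta$ and $\varphi(x',I)\ge p$. By convexity, the set $(1-\eta)x'+\eta F$ lies in $X_v$, and $\varphi(\cdot,I)\ge p$ on it. Therefore
$$W_\beta(I)\ge p^\beta\eta^n\operatorname{vol}F,\qquad\text{that is,}\qquad P\ge-n\ln(\kappa/\eta). \tag{9}$$

It remains to bound the increase of $P$ caused by doublings. Consider a doubling from the current values of $\beta$ and $b$, and let $q^*:=\max_{X_v}\varphi(\cdot,I)\ge p$. Proposition 1 gives
$$0\le\beta(q^*-p)\le b\delta+M(\delta)+2n\qquad\forall\delta\in\mathbb R. \tag{10}$$
With $\delta=-\varepsilon$, we find
$$b\varepsilon\le m+2n. \tag{11}$$
This proves the assertion on $\beta$. It also bounds the number of doublings by
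$$1+\log_2\frac{m+2n}{n\varepsilon}\le2+\frac mn+\log_2\frac1\varepsilon .$$

Put $\delta_l:=2^l\varepsilon$, and assign to the doubling the least $l\ge0$ with $M(\delta_l)\le b\delta_l$. Since $W_{2\beta}(I)\le(q^*)^\beta W_\beta(I)$, inequality (10) shows that $P$ increases by at most
$$\beta\ln(q^*/p)\le2\beta(q^*-p)\le4b\delta_l+4n.$$
If $l=0$, then $b\delta_l\le m+2n$ by (11). If $l\ge1$, then $b\delta_l<2M(\delta_{l-1})$ by minimality of $l$. The values of $b$ form a geometric sequence with ratio two. So the sum of $b\delta_l$ over all doublings with the same $l$ is at most twice the respective bound.

The total increase of $P$ is therefore at most
$$8(m+2n)+16\sum_{l\ge0}M(\delta_l)+4n\Big(2+\frac mn+\log_2\frac1\varepsilon\Big).$$
Combining this with (9), every grid that enters step 3 satisfies
$$\frac{|I|}{20}\le12m+16\sum_{l\ge0}M(\delta_l)+27n+4n\log_2\frac1\varepsilon+n\ln\frac\kappa\eta .$$
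Thus the algorithm stops, and the final grid has at most one more point. This proves (8). The sum has at most $\lceil\log_2(1/\varepsilon)\rceil$ nonzero terms, each at most $m$, which gives (3). □

**Remark 1** The point $\bar x$ in Proposition 1 depends only on $I$, $\beta$ and $v$. The estimate for a grid $J$ uses $\Delta(t)<1/10$ only for $t\in J$. Suppose that some routine supplies, for $x\in X_v$ and $\delta\in\{-\varepsilon,\varepsilon,2\varepsilon,4\varepsilon,\dots\}$, a grid $J(x,\delta)$ with $\varphi(x,J(x,\delta))\le p+\delta(1-p)$, empty for $\delta\ge1$. Then step 3 need only examine the indices in the grids $J(\bar x,\delta)$. Theorem 2 remains true with $M(\delta)$ replaced by $\sup_x|J(x,\delta)|$, provided these numbers are finite. In this way, a discretization method for single decisions yields one for the optimization problem.

We turn to Algorithm 2. Let $v^\circ\le1$, and suppose that the bound (8) is at most $N$ at all levels $v<v^\circ$. By Theorem 2, no run at such a level is aborted, so $v^+\ge v^\circ$ throughout. Hence the output satisfies
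$$\operatorname{val}(I^*)>v^--\eta\ge v^\circ-2\eta. \tag{12}$$

Let $\operatorname{val}_\varepsilon(J)$ be the optimal value for $J\subseteq T$ when $p$ is lowered to $p-\varepsilon(1-p)$. A *Slater point with margin $\omega\in(0,1]$* is a point $x^0\in X$ with $\varphi(x^0,T)\ge p+\omega(1-p)$. If one exists, then
$$\operatorname{val}_\varepsilon(J)\ge\operatorname{val}(J)-4\varepsilon/\omega\qquad(0<\varepsilon\le1/2). \tag{13}$$
Indeed, a solution $x$ of the relaxed problem has $\ln\varphi(x,J)\ge\ln p-4\varepsilon(1-p)$, whereas $\ln\varphi(x^0,J)\ge\ln p+\omega(1-p)$. If $\theta:=4\varepsilon/\omega\le1$, then $(1-\theta)x+\theta x^0$ is feasible for $J$ at level $p$ and costs at most $f(x)+\theta$. If $\theta>1$, (13) is trivial.

**Corollary 1** (comparison with all grids) *Assume (A1)–(A3) and let $N\ge C\big(m\ln(1/\varepsilon)+n\ln(\kappa/(\varepsilon\eta))\big)$. Then*
$$\operatorname{val}(I^*)>\operatorname{val}_\varepsilon(J)-2\eta\qquad\text{for every grid $J$ with }|J|\le m.$$
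*If there is a Slater point with margin $\omega$ and $\varepsilon=\omega\eta/4$, then $\operatorname{val}(I^*)>\operatorname{val}(J)-3\eta$ for all these grids.*

*Proof* At each level $v<\operatorname{val}_\varepsilon(J)$, the grid $J$ shows that $M(-\varepsilon)\le m$. Apply Theorem 2, (12) and (13). □

In Example 1, the point $(0,1)$ is a Slater point with margin $1/3$. A budget of order $n\ln(1/\eta)$ therefore gives accuracy $3\eta$ there.

For algebraic rates, the logarithmic factor on $m$ disappears.

**Corollary 2** (from evaluation to optimization) *Assume (A1)–(A3) and let $A,\gamma>0$. Suppose that for all $x\in X$ and $\delta\in(0,1]$ there is a grid $J$ with*
$$|J|\le A\delta^{-\gamma},\qquad\varphi(x,J)\le\varphi(x,T)+\delta(1-p).$$
*Then $\operatorname{val}(I^*)>\operatorname{val}_{2\varepsilon}(T)-2\eta$ whenever*
$$N\ge C\Big(\frac{A\varepsilon^{-\gamma}}{1-2^{-\gamma}}+n\ln\frac{\kappa}{\varepsilon\eta}\Big).$$

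*Proof* Let $v<\operatorname{val}_{2\varepsilon}(T)$. Then $\varphi(x,T)<p-2\varepsilon(1-p)$ on $X_v$. Hence $M(-\varepsilon)\le A\varepsilon^{-\gamma}$ and $M(\delta)\le A\delta^{-\gamma}$ for $\delta>0$. Sum the geometric series in (8) and apply (12). □

**Corollary 3** (optimal rates) *Assume (A1)–(A3). Let $\varphi(\cdot,T)$ be continuous on $X$, and let there be a Slater point with margin $\omega$. Suppose that, for some $A,\gamma>0$ and every $\sigma\in(0,1]$, a grid $J_\sigma$ satisfies*
$$|J_\sigma|\le A\sigma^{-\gamma},\qquad\operatorname{val}(J_\sigma)\ge\operatorname{val}(T)-\sigma.$$
*Then there is a constant $A'$, independent of $\eta$, such that Algorithm 2 with $\varepsilon=\omega\eta/4$ and $N\ge A'\eta^{-\gamma}$ yields $\operatorname{val}(I^*)>\operatorname{val}(T)-4\eta$.*

*Proof* If $\operatorname{val}(T)=\min_Xf$, every grid is exact. Otherwise, move slightly from a solution of (1) towards a minimizer of $f$. By continuity, this gives $x'\in X$ with
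$$\Gamma:=\operatorname{val}(T)-f(x')>0,\qquad \Lambda:=-\ln\varphi(x',T)<\infty .$$
Since $x'$ is infeasible, $\Lambda>1-p$.

Fix $v<\operatorname{val}(T)-2\eta$. By (13), $\operatorname{val}_\varepsilon(J_\eta)>v$, so $M(-\varepsilon)\le A\eta^{-\gamma}$.

Next, suppose that $x\in X_v$ and $\varphi(x,J_\sigma)=p+d$ with $d>0$. Put $\theta:=d/\Lambda<1$. Log-concavity gives
$$\ln\varphi((1-\theta)x+\theta x',J_\sigma)\ge\ln(p+d)-d\ge\ln p.$$
Thus $\operatorname{val}(J_\sigma)\le\operatorname{val}(T)-\theta\Gamma$, and so $d\le\Lambda\sigma/\Gamma$. For $\delta\in(0,1]$, the choice $\sigma=\delta(1-p)\Gamma/\Lambda$ now shows that $M(\delta)=O(\delta^{-\gamma})$, uniformly in $v$. The bound (8) is therefore $O(\eta^{-\gamma})$, and (12) applies. □

### 3.3 Lower bounds

The following bounds hold for all grids, however they are constructed. Part (ii) matches (3) up to a constant factor when $m\ge n\ge\varepsilon^{-2}$.

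**Proposition 2** *There are problems satisfying (A1)–(A3), with standard Gaussian $\xi$ and $\kappa\le4$, and levels $v$ with the following properties.*

*(i) For any $n$: $M(-1/6)\le1$, but $\operatorname{val}(I)>v-1/8$ requires $|I|>n/4$.*

*(ii) For any $\varepsilon\in(0,1/16]$, $n\ge\varepsilon^{-2}$ and $m\ge1$: $M(-\varepsilon)\le m$, but $\operatorname{val}(I)>v-\varepsilon/4$ requires $|I|>m\log_4(1/(8\varepsilon))$.*

*Proof* (i) Take $s=1$, $X=[0,1]^n$, $f(x)=\frac1n\sum_ix_i$, $p=1/2$, $v=1/4$ and $g(x,z,i)=z+\frac12-x_i$ for $i=1,\dots,n$. Then $\kappa=2$ and $\operatorname{val}(I)=|I|/(2n)$. Every $x\in X_v$ has a coordinate $x_i\le1/4$, for which $\varphi(x,\{i\})\le\mathbb P(\xi\le-1/4)<5/12$.

(ii) Take $s=2$, $X=[-1,1]^n$, $f(x)=\frac12-\frac1{2n}\sum_ix_i$ and $v=1/2$. Assign distinct unit vectors $u_a\in\mathbb R^2$ to the words $a\in\{1,\dots,m\}^n$. For $T=\{1,\dots,n\}\times\{1,\dots,m\}$ and a large $R$, define
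$$g(x,z,(i,j)):=\max_{a:\,a_i=j}\langle u_a,z\rangle-R+x_i/R .$$
Put $\lambda:=m^n\,\mathbb P(\xi_1>R)$ and $1-p:=(1-\varepsilon)\lambda$.

As $R\to\infty$, the half-plane $\{\langle u_a,z\rangle>R-y/R\}$ has probability $(e^y+o(1))\mathbb P(\xi_1>R)$, uniformly in $y\in[-1,1]$. The intersection of two such half-planes with different normals has probability $o(\mathbb P(\xi_1>R))$. For large $R$, we therefore have $p\ge1/2$ and, for all $x\in X$ and $I\subseteq T$,
$$\Big|\frac{1-\varphi(x,I)}{\lambda}-E(x,I)\Big|\le\varepsilon^2,\qquad E(x,I):=m^{-n}\sum_a\max_{i:\,(i,a_i)\in I}e^{x_i}.$$
Here an empty maximum is zero. In particular, $E(x,I)\le1-2\varepsilon$ implies $\varphi(x,I)\ge p$. Hence $[-1,-1/2]^n\subseteq F$ and $\kappa\le4$.

Each $x\in X_v$ has a coordinate $x_i\ge0$. The $m$ indices $(i,1),\dots,(i,m)$ give $E\ge1$, and thus a risk of at least $(1-\varepsilon^2)\lambda=(1+\varepsilon)(1-p)$. So $M(-\varepsilon)\le m$.

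Now let $|I|\le m\log_4(1/(8\varepsilon))$, and let $y_i$ be the fraction of the indices $(i,\cdot)$ contained in $I$. Put $x_i:=-1$ if $y_i>1/2$, and $x_i:=\varepsilon$ otherwise. The first case occurs at most $2|I|/m\le1/(8\varepsilon)$ times. Thus
$$\sum_ix_i\ge n\varepsilon-\frac1{4\varepsilon}\ge\frac34n\varepsilon,$$
which gives $f(x)<v-\varepsilon/4$.

The fraction of words $a$ with $(i,a_i)\notin I$ for all $i$ with $y_i\le1/2$ is
$$Q=\prod_{y_i\le1/2}(1-y_i)\ge4^{-|I|/m}\ge8\varepsilon .$$
Consequently,
$$E(x,I)\le e^\varepsilon(1-Q)+e^{-1}Q\le1+2\varepsilon-Q/2\le1-2\varepsilon.$$
So $x$ is feasible for $I$, and $\operatorname{val}(I)<v-\varepsilon/4$. □

## 4 An application to uncertainty sets of arbitrary dimension

When $t$ collects many uncertain coefficients, a uniform grid grows exponentially with their number. Corollary 2 allows us to work in the space of the random vector instead, one decision at a time. The next lemma adapts the proof of the quantitative Helly theorem of De Loera et al. (2017, Theorem 3.1) to log-concave distributions.

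**Lemma 3** *Assume (A2) and $s\ge2$. There is a constant $c_\xi$, depending only on the distribution of $\xi$, such that for all $x$ and $\delta\in(0,1]$ some grid $J$ satisfies*
$$|J|\le c_\xi\,\delta^{-(s-1)/2},\qquad\varphi(x,J)\le\varphi(x,T)+\delta.$$

*Proof* Let $B_R$ be the closed ball of radius $R$ about the origin. All implied constants depend only on the distribution of $\xi$. We use the following result of Dudley (1974). If $K\subseteq B_R$ is nonempty, compact and convex, and $0<h\le R$, then $K$ lies in $O((R/h)^{(s-1)/2})$ open half-spaces whose intersection is contained in $K+B_h$.

For $R=1,\dots,R_0:=\lfloor\delta^{-1/4}\rfloor$, apply this to $K_R:=Z(x,T)\cap B_R$ with $h_R:=\delta R^5\le R$. Let $H$ be the complement of one of the half-spaces. The compact convex sets $B_R\cap H\cap Z(x,\{t\})$, $t\in T$, have empty intersection. By Helly's theorem, at most $s+1$ of them already have empty intersection. If $K_R$ is empty, the same argument gives at most $s+1$ indices that exclude all of $B_R$.

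Let $J$ collect all these indices. Then
$$|J|=O\Big(\sum_{R\le R_0}(\delta R^4)^{-(s-1)/2}\Big)=O(\delta^{-(s-1)/2}).$$
The part of $Z(x,J)\setminus Z(x,T)$ in $B_R$ lies in $(K_R+B_{h_R})\setminus K_R$. By Steiner's formula and monotonicity of intrinsic volumes, this set has volume $O(R^{s-1}h_R)$. A log-concave density is $O(e^{-c\|z\|})$ for some $c>0$. Summing over the shells $B_R\setminus B_{R-1}$ yields
$$\varphi(x,J)-\varphi(x,T)\le O\Big(\delta\sum_{R\ge1}R^{s+4}e^{-cR}\Big)+\mathbb P(\|\xi\|>R_0)=O(\delta).$$
Rescaling $\delta$ proves the lemma. □

**Theorem 3** *Assume (A1)–(A3), $s\ge2$ and the existence of a Slater point with margin $\omega$. There is a constant $C_\xi$, depending only on the distribution of $\xi$, such that Algorithm 2 with $\varepsilon=\omega\eta/4$ and*
$$N\ge C_\xi\big((1-p)\omega\eta\big)^{-(s-1)/2}+Cn\ln\frac{\kappa}{\omega\eta}$$
*yields $\operatorname{val}(T)-\operatorname{val}(I^*)<4\eta$. The exponent $(s-1)/2$ cannot be lowered for this class by any choice of grids.*

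*Proof* By Lemma 3, Corollary 2 applies with $\gamma=(s-1)/2$ and $A=c_\xi(1-p)^{-\gamma}$. By (13), $\operatorname{val}_{2\varepsilon}(T)\ge\operatorname{val}(T)-2\eta$. This proves the upper bound.

For the lower bound, let $\xi$ be standard Gaussian, $T=\mathbb S^{s-1}$, $n=1$ and $g(x,z,t)=\langle t,z\rangle-x$. Then $\varphi(x,T)=F_\chi(x)$, the distribution function of $\|\xi\|$. Let $F_\chi(x^*)=p$, $X=[0,2x^*]$ and $f(x)=x/(2x^*)$.

Let $|I|\le N$ and $\theta:=cN^{-1/(s-1)}$, with $c>0$ small enough in terms of $s$. The caps of angular radius $\theta$ about the points of $I$ cover at most half of the sphere. In all remaining directions, $Z(x,I)$ extends at least to the radius $x/\cos\theta$. For $x\in[x^*/2,x^*]$, it follows that
$$\varphi(x,I)\ge\tfrac12F_\chi(x)+\tfrac12F_\chi(x/\cos\theta)\ge F_\chi(x)+c'\theta^2 .$$
Since $F_\chi$ is Lipschitz, $\operatorname{val}(T)-\operatorname{val}(I)\ge c''N^{-2/(s-1)}$. The constants $c',c''>0$ depend only on $s$ and $p$. □

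With two random parameters, for instance, the error in the optimal value is $O(N^{-2})$ whatever the dimension of the uncertainty set. Apart from its influence on $\kappa$ and $\omega$, the number of decision variables enters only as the factor of the logarithmic term.

## Conclusions

Under (A1)–(A3), the grid size needed for optimization is bounded by a covering term for single decisions plus a dimension term, and an averaged refinement rule finds such a grid. For continuous probability functions with a Slater point, the rule also attains every algebraic rate available to any sequence of grids.

We have not analyzed running times or tested the method numerically. It also remains open whether the factor $\ln(\kappa/(\varepsilon\eta))$ in the dimension term is necessary for efficient constructions.

## References

Adibi A, Mokhtari A, Hassani H (2022) Minimax optimization: the case of convex-submodular. In: Proceedings of AISTATS 2022. arXiv:2111.01262

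Ball K (1997) An elementary introduction to modern convex geometry. In: Flavors of geometry. Cambridge University Press, Cambridge, pp 1–58

Berthold H (2022) Solving probabilistic-robust optimization problems using methods from semi-infinite optimization. Dissertation, Technische Universität Kaiserslautern

Berthold H, Heitsch H, Henrion R, Schwientek J (2022) On the algorithmic solution of optimization problems subject to probabilistic/robust (probust) constraints. Math Methods Oper Res 96:1–37

Bertsimas D, Vempala S (2004) Solving convex programs by random walks. J ACM 51:540–556

Borwein JM (1981) Direct theorems in semi-infinite convex programming. Math Program 21:301–318

De Loera JA, La Haye RN, Rolnick D, Soberón P (2017) Quantitative combinatorial geometry for continuous parameters. Discrete Comput Geom 57:318–334. Theorem numbering as in arXiv:1603.05523

Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. J Approx Theory 10:227–236

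Farshbaf-Shaker MH, Henrion R, Hömberg D (2018) Properties of chance constraints in infinite dimensions with an application to PDE constrained optimization. Set-Valued Var Anal 26:821–841

González Grandón T, Heitsch H, Henrion R (2017) A joint model of probabilistic/robust constraints for gas transport management in stationary networks. Comput Manag Sci 14:443–460

Grünbaum B (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. Pac J Math 10:1257–1261

Kalai AT, Vempala S (2006) Simulated annealing for convex optimization. Math Oper Res 31:253–266

Kelley JE (1960) The cutting-plane method for solving convex programs. J Soc Ind Appl Math 8:703–712

Krause A, McMahan HB, Guestrin C, Gupta A (2008) Robust submodular observation selection. J Mach Learn Res 9:2761–2801

Levin AYu (1965) On an algorithm for the minimization of convex functions. Sov Math Dokl 6:286–290

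Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. Random Struct Algorithms 30:307–358

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Math Program 14:265–294

Nesterov Yu (2004) Introductory lectures on convex optimization. Kluwer, Boston

Newman DJ (1965) Location of the maximum on unimodal surfaces. J ACM 12:395–398

Prékopa A (1973) On logarithmic concave measures and functions. Acta Sci Math (Szeged) 34:335–343

Prékopa A (1995) Stochastic programming. Kluwer, Dordrecht

van Ackooij W, Henrion R, Pérez-Aros P (2020) Generalized gradients for probabilistic/robust (probust) constraints. Optimization 69:1451–1479
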